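# A Note on the Optimal Shape of High-Dimensional Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension is large relative to the sample size, the covariance matrix cannot be estimated, and it is unclear what shape a confidence region for the mean should have. We show that for Gaussian data ellipsoids suffice. In high dimensions, every translation equivariant region can be replaced by an ellipsoid that is valid for all covariance matrices and matches its volume up to a factor $1+\varepsilon$ per coordinate. The price is a number of additional observations that does not depend on the sample size, the dimension or the covariance matrix. The main tool is the Calabi–Yau theorem, which also yields an exact statement: with two additional observations, but not with one, every predictive density is matched in Kullback–Leibler risk by a Gaussian plug-in density. As a consequence, the minimax volume over any class of well-conditioned covariance matrices is determined by the minimax error of covariance estimation.

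## 1 Introduction

Volume is the classical criterion for comparing confidence regions. For a Gaussian mean with known covariance, the chi-square ellipsoid is the smallest translation equivariant region, and improvements rely on shrinkage (see Tseng and Brown (1997) and Efron (2006)). In high dimensions, the central limit theorem of Chernozhukov et al. (2017) justifies hypercubes and sparsely convex sets. Klaassen (2021) showed that the choice among these sets changes the volume exponentially, which raises the question of the best shape overall.

With unknown covariance the answer is not evident, because Bayes optimal regions are level sets of Gaussian mixtures and need not even be convex. The results we know of are of three kinds. Some optimize within a family of shrinkage procedures (Ledoit and Péché (2011), Robinson and Latimer (2025)). Others compete with a prescribed family of sets (Gao et al. (2025)), or recover the chi-square ellipsoid in a limit where the covariance is learned (Ramdas and Martinez-Taboada (2026)).

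We compare ellipsoids with all measurable sets. Theorem 2 shows that a bounded number of additional observations removes any first-order advantage of another shape, simultaneously for every covariance matrix. Theorem 3 identifies the minimax volume over an arbitrary well-conditioned covariance model. Their exact counterpart for densities is Theorem 1. Predictive densities are known to improve on plug-in densities (Aitchison (1975), Murray (1977)), and in regular models of fixed dimension the gain is of second order (Komaki (1996)). Theorem 1 shows that for centered Gaussian data the gain is never worth more than two observations, in any dimension and at any sample size.

Several tools are borrowed. Deriving inequalities from a complex Monge–Ampère equation is a standard method in geometry, see Demailly (1993). Weighted equations like the one below are studied by Berman and Witt Nyström (2014), and obtaining a polynomial weight from a larger symmetric manifold is also a known device, see Lahdili (2019). The use of reverse hypercontractivity follows Liu et al. (2020), and calibration by a sample maximum goes back to Wilks (1941).

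## 2 Notation

Let $V(A)$ be the Lebesgue measure of $A\subset\mathbb R^d$ and $|\cdot|$ the Euclidean norm. All covariance matrices are positive definite, and $\gamma_\Sigma:=\mathcal N(0,\Sigma)$. For positive definite $\Omega$ define the loss
$$L(\Sigma,\Omega):=\mathrm{KL}(\gamma_\Sigma\,\|\,\gamma_{\Omega^{-1}})=\tfrac12\big(\operatorname{tr}(\Sigma\Omega)-\log\det(\Sigma\Omega)-d\big),$$
which is nonnegative and convex in $\Omega$. Since $\Gamma(s+1)\ge(s/e)^s$,
$$V\big(\{z:z^T\Omega z\le t\}\big)^2\le(2\pi et/d)^d/\det\Omega.\tag{2.1}$$

Let $Y_1,Y_2,\dots$ be independent $\mathcal N(\theta,\Sigma)$ vectors with running means $\bar Y_n$, and put
$$X_j:=\sqrt{j/(j+1)}\,(Y_{j+1}-\bar Y_j),\qquad Z_n:=\sqrt n(\bar Y_n-\theta).$$
For each $n$, the vectors $X_1,\dots,X_{n-1},Z_n$ are independent with law $\gamma_\Sigma$. Observing $Y_1,\dots,Y_n$ is equivalent to observing $\bar Y_n$ and $X_1,\dots,X_{n-1}$.

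The letter $D$ denotes a finite collection of the $X_j$, possibly together with auxiliary randomization. A vector $X_j$ is *fresh* if it has not been used so far, and $Z\sim\gamma_\Sigma$ is independent of $D$. Null sets do not depend on $\Sigma$. Regions and densities are always jointly measurable in the data and their argument.

We identify $(x,y)\in\mathbb R^d\times\mathbb R^d$ with $\zeta=x+iy\in\mathbb C^d$. A function is *circular* if it is invariant under $\zeta\mapsto e^{it}\zeta$ for all $t$. A density $f$ on $\mathbb R^d$ defines the circular density
$$f^\circ(x,y):=\frac1{2\pi}\int_0^{2\pi}f(x\cos t-y\sin t)\,f(x\sin t+y\cos t)\,dt.$$
These rotations preserve $\gamma_\Sigma\otimes\gamma_\Sigma$, so convexity gives
$$\mathrm{KL}(\gamma_\Sigma\otimes\gamma_\Sigma\,\|\,f^\circ)\le2\,\mathrm{KL}(\gamma_\Sigma\,\|\,f).\tag{2.2}$$

## 3 Main Results

We begin with three known results.

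**(A)** (Yau (1978); uniqueness is due to Calabi.) Let $\omega$ be a Kähler form on a compact connected manifold of complex dimension $k$. Let $F>0$ be smooth with $\int F\omega^k=\int\omega^k$. Then there is a unique smooth real function $u$ with $\int u\,\omega^k=0$ such that $\omega+i\partial\bar\partial u$ is positive and $(\omega+i\partial\bar\partial u)^k=F\omega^k$.

**(B)** (Delbaen and Schachermayer (1994), Lemma A1.1.) For nonnegative random variables $\xi_j$, there are finite convex combinations $\bar\xi_j$ of $\xi_j,\xi_{j+1},\dots$ that converge almost surely in $[0,\infty]$.

For positive semidefinite random matrices, we apply (B) successively to their quadratic forms at the vectors $e_a+e_b$, $a\le b$. Almost surely, the resulting combinations either converge or have trace tending to infinity.

**(C)** (Borell (1982).) Let $\Lambda$ be symmetric and commute with $\Sigma$, with operator norm at most $\rho<1$. Put $T_\Lambda g(z):=\mathbb E\,g(\Lambda z+(I-\Lambda^2)^{1/2}X_1)$. Then every Borel set $A$ satisfies
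$$\mathbb E\log T_\Lambda1_A(Z)\ge\frac{\log\gamma_\Sigma(A)}{1-\rho^2}.$$
This is the reverse hypercontractive inequality $\|T_{\rho I}g\|_0\ge\|g\|_{1-\rho^2}$ applied to $g=T_{\Lambda/\rho}1_A$, which has values in $[0,1]$ and mean $\gamma_\Sigma(A)$.

The key step turns an arbitrary circular density into a random quadratic form. Its determinant is controlled pointwise, and its mean size is controlled under every Gaussian law at once.

**Lemma 1.** *Let $N\ge1$ be an integer, let $p(\cdot\mid D)$ be a circular probability density on $\mathbb C^d$, and let $X,X'$ be fresh. There are a positive definite real $d\times d$ matrix $W$ and a number $m\in[0,1)$, both measurable functions of $(D,X,X')$ alone, such that for every $\Sigma$, almost surely,*
$$(1-m)^N\det W\ge\frac{(2\pi)^dN!}{(N+d)!}\cdot\frac N{N+1}\,p(X,X'\mid D),\tag{3.1}$$
$$\mathbb E[\operatorname{tr}(\Sigma W)\mid D]\le\mathbb E[m\mid D].\tag{3.2}$$

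*Proof.* Suppose first that $p$ is smooth, compactly supported and does not depend on $D$. Put $k:=d+N$ and define the probability densities
$$g(\zeta):=\frac{k!}{\pi^dN!}(1+|\zeta|^2)^{-k-1},\qquad q:=\frac{Np+g}{N+1}.$$
Write the points of $\mathbb{CP}^k$ as $[\zeta:w]$ with $\zeta\in\mathbb C^d$ and $w\in\mathbb C^{N+1}$. Let $\omega=i\partial\bar\partial\log(|\zeta|^2+|w|^2)$ be the Fubini–Study form, and set
$$F([\zeta:w]):=(q/g)(\zeta/|w|).$$
This is well defined because $q/g$ is circular. It equals $1/(N+1)$ near $\{w=0\}$, so it extends to a smooth positive function on $\mathbb{CP}^k$.

In the chart $w=(1,v)$, $v\in\mathbb C^N$, the measure $\omega^k$ has density proportional to $(1+|v|^2+|\zeta|^2)^{-k-1}$. Substituting $\zeta=(1+|v|^2)^{1/2}\zeta'$ shows that $\zeta'$ has density $g$ under the normalized measure. Hence $\int F\omega^k=\int\omega^k$.

Let $u$ be given by (A). Unitary maps of $w$ preserve $\omega$ and $F$, so by uniqueness they preserve $u$. It follows that
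$$\varphi(\zeta):=\log(1+|\zeta|^2)+u([\zeta:1:0])$$
is circular, and that in the above chart $\omega+i\partial\bar\partial u$ has the potential
$$\log(1+|v|^2)+\varphi\Big(\frac{\zeta}{\sqrt{1+|v|^2}}\Big)=\varphi(\zeta)+(1-m(\zeta))|v|^2+O(|v|^4),$$
where
$$m:=\tfrac12\big(x^T\nabla_x\varphi+y^T\nabla_y\varphi\big).$$
At $v=0$ the complex Hessian of this potential is block diagonal, with blocks $H:=(\partial_a\bar\partial_b\varphi)_{a,b\le d}$ and $(1-m)I_N$. Thus (A) says that $H$ is positive definite, that $m<1$, and that
$$(1-m)^N\det H=\frac qg\,(1+|\zeta|^2)^{-k-1}=\frac{\pi^dN!}{k!}\,q.$$
Moreover $m\ge0$, because $\lambda\mapsto\varphi(\lambda\zeta)$ is radial and subharmonic on $\mathbb C$, hence nondecreasing in $|\lambda|$.

Define
$$W:=H+\bar H=\tfrac12\big(\nabla_x^2\varphi+\nabla_y^2\varphi\big).$$
Concavity of $\log\det$ gives $\det W\ge2^d\det H$, and therefore
$$(1-m)^N\det W\ge\frac{(2\pi)^dN!}{k!}\,q.\tag{3.3}$$
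The first two derivatives of $\varphi$ are bounded. Indeed, $u$ lifts to a smooth function on $\mathbb C^{k+1}\setminus\{0\}$ that is homogeneous of degree zero, and it is evaluated only at points of norm at least one. Gaussian integration by parts in $x$ and in $y$ now yields
$$\mathbb E\operatorname{tr}(\Sigma W(X,X'))=\mathbb E\,m(X,X')\quad\text{for every }\Sigma.\tag{3.4}$$

For general $p$, fix a sequence of smooth compactly supported circular densities that is $L^1$-dense among circular densities. Let $p_j(\cdot\mid D)$ be its first member within distance $2^{-j}$ of $p(\cdot\mid D)$. Then $p_j\to p$ almost everywhere, and the corresponding pairs $(W_j,m_j)$ are measurable in $(D,X,X')$.

By (3.4), $\mathbb E\operatorname{tr}W_j\le1$ when $\Sigma=I$. By (B) and Fatou's lemma, suitable convex combinations of these pairs converge almost surely to a finite limit $(W,m)$. The function $N\log(1-m)+\log\det W$ is concave, so (3.3) passes to the limit. This proves (3.1). Since $q>0$, it also shows that $W$ is positive definite and $m<1$. Finally, (3.2) follows from (3.4), using Fatou's lemma on the left and bounded convergence on the right. ∎

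Letting $N$ grow gives an exact comparison of densities.

**Theorem 1.** *Let $f(\cdot\mid D)$ be any probability density on $\mathbb R^d$, and let $X,X'$ be fresh. There is an estimator $\hat\Omega=\hat\Omega(D,X,X')$ such that for every $\Sigma$, almost surely,*
$$\mathbb E\big[L(\Sigma,\hat\Omega)\mid D\big]\le\mathrm{KL}\big(\gamma_\Sigma\,\|\,f(\cdot\mid D)\big).$$
*For every $d\ge1$ and $n\ge0$, with $D=(X_1,\dots,X_n)$, the statement fails with only one fresh vector, even after taking expectations over $D$.*

*Proof.* Apply Lemma 1 to $p=f^\circ$ and put $\Omega_N:=NW$. Since $(1-m)^N\le e^{-Nm}$, inequality (3.1) gives
$$Nm-\log\det\Omega_N\le-\log f^\circ(X,X')-d\log(2\pi)+\eta_N,$$
where
$$\eta_N:=\log\frac{(N+d)!\,(N+1)}{N!\,N^{d+1}}\to0\quad\text{as }N\to\infty.$$
The entropy of $\gamma_\Sigma\otimes\gamma_\Sigma$ is $d\log(2\pi e)+\log\det\Sigma$. Using (3.2) and then (2.2), we obtain
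$$2\,\mathbb E[L(\Sigma,\Omega_N)\mid D]\le\mathrm{KL}(\gamma_\Sigma\otimes\gamma_\Sigma\,\|\,f^\circ)+\eta_N\le2\,\mathrm{KL}(\gamma_\Sigma\,\|\,f)+\eta_N.$$

Take convex combinations $\bar\Omega_N$ as in (B). Let $\hat\Omega$ be their limit where it exists and is positive definite, and let $\hat\Omega=I$ elsewhere. In the second case $L(\Sigma,\bar\Omega_N)\to\infty$ outside a null set. Hence $L(\Sigma,\hat\Omega)\le\liminf_NL(\Sigma,\bar\Omega_N)$ almost surely. Convexity and Fatou's lemma prove the first claim.

For the second claim, let $\Sigma=\operatorname{diag}(\sigma^2,1,\dots,1)$ with $\sigma^2$ uniform on $\{1,2\}$, and let $f$ be the Bayes predictive density. We work under this prior, conditionally on $D$. Let $x$ be the first coordinate of the fresh vector and put $\tau(x):=\mathbb E[\sigma^2\mid D,x]$. This function is smooth and nonconstant, with values in $(1,2)$.

The Bayes estimator is $\operatorname{diag}(1/\tau(x),1,\dots,1)$. Write $h$ for differential entropy and let $s'=\tau^{-1/2}$. The posterior risk of the Bayes estimator minus that of $f$ equals
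$$\tfrac12\log(2\pi e)+\tfrac12\mathbb E\log\tau(x)-h(x)=\tfrac12\log(2\pi e)-h(s(x)).$$
Let $G'=1/\tau$, and let $\tilde x$ be an independent copy of $x$. The Cauchy–Schwarz inequality, which is strict because $\tau$ is nonconstant, gives
$$\operatorname{Var}s(x)<\tfrac12\mathbb E\big[(x-\tilde x)(G(x)-G(\tilde x))\big]=\mathbb E[xG(x)]=\mathbb E[\sigma^2/\tau(x)]=1.$$
Thus $h(s(x))<\frac12\log(2\pi e)$, and every estimator has strictly larger Bayes risk than $f$. ∎

We now turn to confidence regions.

**Definition 3.1.** A region $R$ based on $Y_1,\dots,Y_n$ is *translation equivariant* if $R=\bar Y_n-n^{-1/2}A(D)$ for a Borel set $A(D)$, where $D=(X_1,\dots,X_{n-1})$.

Hypercubes and the intersections of cylinders in Klaassen (2021) are of this form, also when their blocks and radii are chosen from the residuals. The next theorem is our main result.

**Theorem 2.** *For $\alpha,\varepsilon\in(0,1)$ there are integers $K$ and $d_0$, depending only on $\alpha$ and $\varepsilon$, with the following property. Let $n\ge1$ and $d\ge d_0$, and let $R$ be any translation equivariant region based on $n$ observations. Then there is an ellipsoid $R^*$, based on $n+K$ observations and centered at their mean, such that for all $\theta$ and all $\Sigma$,*
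$$P(\theta\in R^*)\ge1-\alpha$$
*and*
$$P\big(\theta\in R,\ V(R^*)>(1+\varepsilon)^dV(R)\big)\le\varepsilon.$$

No validity is required of $R$, which is why volumes are compared on the event that it covers. In particular, $R$ may be tailored to any covariance model. The ellipsoid matches it on that model and remains valid outside the model.

*Proof.* Put $\delta:=\varepsilon/5$, condition on $D$ and write $A=A(D)$. If $V(A)\in\{0,\infty\}$, the event in the second claim has conditional probability zero, and we run the construction with the unit ball in place of $A$. The construction never uses $\Sigma$. The probability estimates in Steps 1 to 3 concern a fixed $\Sigma$ with $\gamma_\Sigma(A)\ge\delta$.

*Step 1: raising the coverage.* With fresh vectors $U_1,\dots,U_{K_1}$ define
$$A_1:=\bigcup_{l\le K_1}\frac{A-\sqrt\delta\,U_l}{\sqrt{1-\delta}},\qquad\text{so that}\qquad V(A_1)\le K_1(1-\delta)^{-d/2}V(A).$$
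Let $\Lambda=\sqrt{1-\delta}\,I$. By (C) and Markov's inequality, for every $t>0$,
$$\mathbb E\,\gamma_\Sigma(A_1^c)=\mathbb E\big(1-T_\Lambda1_A(Z)\big)^{K_1}\le\frac{\log(1/\delta)}{\delta t}+(1-e^{-t})^{K_1}.$$
Choose $t$ and then $K_1$ so that this is at most $\delta^2/16$. Except with probability $\delta$, we then have $\gamma_\Sigma(A_1^c)\le\delta/16$. Condition on such an outcome.

*Step 2: candidate shapes.* Let $f$ be the uniform density on $A_1$. Apply Lemma 1 with $N=1$ and $p=f^\circ$, and put $\Omega:=dW$. Call $\Omega$ *good* if
$$\operatorname{tr}(\Sigma\Omega)\le(1+\delta)d\qquad\text{and}\qquad\det\Omega\ge\frac{(2\pi d)^d}{4\,(d+1)!\,V(A_1)^2}.$$
By (3.2) and Markov's inequality, the first condition has probability at least $\delta/(1+\delta)\ge\delta/2$.

The variable $1-V(A_1)^2f^\circ(X,X')$ is nonnegative and has mean $1-\gamma_\Sigma(A_1)^2\le\delta/8$. It therefore exceeds $1/2$ with probability at most $\delta/4$. Otherwise (3.1) implies the second condition. So $\Omega$ is good with probability at least $\delta/4$.

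Evaluate $\Omega$ at $K_2$ fresh pairs, where $(1-\delta/4)^{K_2}\le\delta$. Except with probability $\delta$, one of the resulting matrices $\Omega_1,\dots,\Omega_{K_2}$ is good. Set $K_3:=\lceil K_2/\alpha\rceil$.

*Step 3: removing dominant directions.* Let $B$ be a matrix whose columns are $r^2$ fresh vectors, with $2\le r<d$ chosen below. Define
$$\tilde\Omega_j:=(\Omega_j^{-1}+BB^T)^{-1}.$$
Then
$$z^T\tilde\Omega_jz=\min_b\big\{(z-Bb)^T\Omega_j(z-Bb)+|b|^2\big\}.\tag{3.5}$$

Condition on the candidates and let $j$ be the first good index. Let $\Pi$ be the projection onto $r$ leading eigenvectors of $\Sigma^{1/2}\Omega_j\Sigma^{1/2}$. The remaining eigenvalues are at most $2d/r$, and their sum is at most $(1+\delta)d$.

For an independent $Z\sim\gamma_\Sigma$, let $b$ be the shortest solution of $\Pi\Sigma^{-1/2}(Z-Bb)=0$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E|b|^2=r/(r^2-r-1)$. Given $b$, the vector $\Sigma^{-1/2}(Z-Bb)$ is centered Gaussian with covariance $(1+|b|^2)(I-\Pi)$. By (3.5),
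$$d^{-1}Z^T\tilde\Omega_jZ\le(1+|b|^2)Q+|b|^2$$
for a variable $Q\ge0$ with $\mathbb EQ\le1+\delta$ and $\operatorname{Var}Q\le8/r$. We can therefore fix $r$, depending only on $\delta$ and $K_3$, such that
$$P\big(Z^T\tilde\Omega_jZ>(1+2\delta)d\big)\le\delta/K_3.\tag{3.6}$$
By Hadamard's inequality, $\det\Omega_j/\det\tilde\Omega_j=\det(I+B^T\Omega_jB)$ has mean at most $(1+2d)^{r^2}$. Hence, except with probability $\delta$,
$$\det\tilde\Omega_j\ge\delta\,(1+2d)^{-r^2}\det\Omega_j.\tag{3.7}$$

*Step 4: calibration.* Take $K_3$ further fresh vectors. For each $j\le K_2$, let $t_j$ be the largest value of $z^T\tilde\Omega_jz$ over these vectors. Let $A^*$ be the ellipsoid of least volume among the sets $\{z:z^T\tilde\Omega_jz\le t_j\}$. Define
$$K:=K_1+2K_2+r^2+K_3,\qquad R^*:=\bar Y_{n+K}-(n+K)^{-1/2}A^*.$$
For every $\Sigma$, exchangeability shows that $Z_{n+K}$ lies outside the $j$th ellipsoid with probability at most $1/(K_3+1)$. A union bound over $j$ proves the first claim.

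For the second claim, suppose again that $\gamma_\Sigma(A)\ge\delta$. By (3.6), the first good index has $t_j\le(1+2\delta)d$ except with probability $\delta$. Combine this with (2.1), (3.7) and Steps 1 and 2. With conditional probability at least $1-4\delta$,
$$\frac{V(A^*)^2}{V(A)^2}\le\Big(\frac{1+2\delta}{1-\delta}\Big)^d\cdot\frac{4K_1^2(1+2d)^{r^2}}{\delta}\cdot\frac{(d+1)!\,e^d}{d^d}.$$
The first factor is at most $(1+\varepsilon)^d$, and the other two grow polynomially in $d$. For $d\ge d_0$ this gives $V(A^*)\le(1+\varepsilon)^dV(A)$, and hence $V(R^*)\le(1+\varepsilon)^dV(R)$.

Finally, $P(\theta\in R,\ \gamma_\Sigma(A)<\delta)\le\delta$, because $Z_n$ is independent of $D$. The total exceptional probability is at most $5\delta=\varepsilon$. ∎

It remains to determine how small the volume can be. Let $\mathcal S$ be any nonempty set of covariance matrices with eigenvalues in $[c,C]$, $c>0$, which is the assumption of Klaassen (2021). Up to a factor $e^{O(\sqrt d)}$, the chi-square ellipsoid for known $\Sigma$ has volume
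$$V_n(\Sigma):=(2\pi e/n)^{d/2}(\det\Sigma)^{1/2}.$$
Let $v_n(\alpha)$ be the infimum of all $v$ for which some region $R$ based on $n$ observations, not necessarily equivariant, satisfies
$$P\big(\theta\in R,\ V(R)\le e^vV_n(\Sigma)\big)\ge1-\alpha\quad\text{for all }\theta\in\mathbb R^d,\ \Sigma\in\mathcal S.$$
Let $\ell_n(\alpha)$ be the infimum of all $\ell$ for which some estimator $\hat\Omega(X_1,\dots,X_n)$ satisfies
$$P\big(L(\Sigma,\hat\Omega)\le\ell\big)\ge1-\alpha\quad\text{for all }\Sigma\in\mathcal S.$$
Randomization is allowed in both definitions.

**Theorem 3.** *For $\varepsilon\in(0,1)$ there are $K=K(\varepsilon)$ and $M=M(\varepsilon,C/c)$ such that for all $n$, $d$, $\mathcal S$ and $\alpha\in(0,1-\varepsilon)$,*
$$v_{n+2}(\alpha+\varepsilon)\le\ell_n(\alpha)+M\sqrt d,\qquad\ell_{n+K}(\alpha+\varepsilon)\le(1+\varepsilon)\,v_n(\alpha)+M\sqrt d.$$

Up to these small shifts, the excess log-volume of the best region thus equals the minimax loss of covariance estimation whenever the latter is much larger than $\sqrt d$. A remainder of order $\sqrt d$ cannot be avoided, since it is already present when $\mathcal S$ is a single matrix.

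*Proof.* Clipping the eigenvalues of $\Omega$ to $[1/C,1/c]$ does not increase $L(\Sigma,\Omega)$ for $\Sigma\in\mathcal S$. Indeed, in an eigenbasis of $\Omega$ the loss is $\frac12\sum_a(\omega_a\Sigma_{aa}-\log\omega_a)$ plus a constant, and $\Sigma_{aa}\in[c,C]$. We therefore clip all estimators, which ensures
$$\operatorname{Var}(Z^T\Omega Z)\le2d\,(C/c)^2.\tag{3.8}$$

For the first inequality, let $\hat\Omega$ be based on $X_1,\dots,X_n$. Put $t:=X_{n+1}^T\hat\Omega X_{n+1}+M\sqrt d$ and
$$R:=\bar Y_{n+2}-(n+2)^{-1/2}\{z:z^T\hat\Omega z\le t\}.$$
For large $M$, (3.8) and Chebyshev's inequality show that with probability at least $1-\varepsilon$ both $\theta\in R$ and $t\le\operatorname{tr}(\Sigma\hat\Omega)+2M\sqrt d$. On this event, (2.1) and $\log x\le x-1$ give
$$\log\frac{V(R)}{V_{n+2}(\Sigma)}\le\tfrac12\big(t-d-\log\det(\Sigma\hat\Omega)\big)\le L(\Sigma,\hat\Omega)+M\sqrt d.$$

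For the second inequality, put $\delta:=\varepsilon/4$. Let $R=R(\bar Y_n,D)$ achieve the value $v$ in the definition of $v_n(\alpha)$. Let $U$ be an independent vector, uniform on a large ball. As the radius grows, the total variation distance between the laws of $(U+n^{-1/2}Z,Z,D)$ and $(U,Z,D)$ tends to zero, uniformly over $\mathcal S$. Averaging over $\theta=U$, we find that for a sufficiently large ball the set $A:=\sqrt n\,(U-R(U,D))$ satisfies
$$P\big(Z\in A,\ V(A)\le e^vV_1(\Sigma)\big)\ge1-\alpha-\delta.$$
Consequently, with probability at least $1-\alpha-2\delta$,
$$\gamma_\Sigma(A)\ge\delta\qquad\text{and}\qquad V(A)\le e^vV_1(\Sigma).\tag{3.9}$$

Put $s^2:=c/\sqrt d$ and define the density
$$f(z):=\mathcal N(z,s^2I)(A)/V(A),$$
using any fixed density if $V(A)\in\{0,\infty\}$. For $\Lambda:=(I-s^2\Sigma^{-1})^{1/2}$ we have $T_\Lambda1_A(z)=\mathcal N(\Lambda z,s^2I)(A)$. The Cauchy–Schwarz inequality gives
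$$\big(T_\Lambda1_A(z)\big)^2\le V(A)f(z)\exp\big(|z-\Lambda z|^2/s^2\big).$$
Furthermore $\mathbb E|Z-\Lambda Z|^2\le s^4d/c$, because $1-\sqrt{1-x}\le x$ on $[0,1]$. Apply (C) with $1-\rho^2=s^2/C$. Since $\log V_1(\Sigma)$ is the entropy of $\gamma_\Sigma$, on the event (3.9) we obtain
$$\mathrm{KL}(\gamma_\Sigma\,\|\,f)\le v+\sqrt d\,\big(1+2(C/c)\log(1/\delta)\big)=:v'.$$

Apply Theorem 1 to $f$, and evaluate the estimator at $J$ fresh pairs, where $(1+\varepsilon)^{-J}\le\delta$. On (3.9), Markov's inequality shows that one of the clipped estimates $\hat\Omega_1,\dots,\hat\Omega_J$ has loss at most $(1+\varepsilon)v'$, except with probability $\delta$.

With one more fresh vector $X$, select the estimate that minimizes $X^T\hat\Omega_jX-\log\det\hat\Omega_j$. The conditional mean of this score is $2L(\Sigma,\hat\Omega_j)$ plus a term that does not depend on $j$. By (3.8) and a union bound, the selection increases the loss by at most $(C/c)\sqrt{2Jd/\delta}$, except with probability $\delta$. We have used $n+2J$ vectors, so the claim follows with $K=2J$. ∎

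## 4 Examples

We illustrate the results with two calculations.

First let $d=1$, where the limiting Monge–Ampère equation can be solved explicitly. Put $U=(X^2+X'^2)/2$, and let $\lambda$ be the hazard rate of $U$ under a positive circular density $p$, so that $2\pi p=\lambda(U)\exp(-\int_0^U\lambda)$. Under the true law, $U$ is exponential with mean $\sigma^2$, and hence $\mathbb E\int_0^U\lambda=\sigma^2\,\mathbb E\lambda(U)$. If this is finite, the estimator $\hat\Omega=\lambda(U)$ has risk exactly $\frac12\mathrm{KL}(\gamma_\Sigma\otimes\gamma_\Sigma\,\|\,p)$.

The table compares the Student predictive density from $n$ centered observations with the best scale equivariant plug-in density from $j$ observations. Their risks are $h(t_n)-\frac12\log(2\pi e)+\frac12\mathbb E\log(\chi_n^2/n)$ and $\frac12\mathbb E\log(\chi_j^2/(j-2))$, respectively. One additional observation falls short, and two suffice.

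| $n$ | Student | plug-in, $j=n+1$ | plug-in, $j=n+2$ |
|---|---|---|---|
| 1 | 0.477 | $\infty$ | 0.365 |
| 2 | 0.253 | 0.365 | 0.211 |
| 3 | 0.170 | 0.211 | 0.149 |

Second, let $\mathcal S$ consist of the matrices with eigenvalues in $[1/2,2]$ and at most $k\ge1$ nonzero off-diagonal entries per row. Suppose that $d\to\infty$ and $k^2\log d\le n\le\sqrt d$. Then for every fixed $\alpha\in(0,1)$,
$$v_n(\alpha)\asymp\frac{dk\log d}{n}.$$
Per coordinate, the smallest region of any shape is therefore larger than the known-covariance ellipsoid by a factor $\exp(\Theta(k\log d/n))$.

This rate is much larger than $\sqrt d$, so by Theorem 3 it suffices to verify it for $\ell_n$. The argument is standard (compare Cai and Zhou (2012)). For clipped estimators, $L(\Sigma,\Omega)\asymp\|\Omega^{-1}-\Sigma\|_F^2$. With probability tending to one, all entries of the sample covariance matrix have error $O(\sqrt{\log d/n})$. Thresholding at this level and then clipping gives the upper bound.

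For the lower bound, let $b=\lfloor d/(2k)\rfloor$, and consider the matrices $B$ made of $k\times k$ blocks, each a $b\times b$ permutation matrix. There are $(b!)^{k^2}$ of them, and at most $(2\sqrt b)^{k^2b}$ share at least half of their ones with a given one. Hence there is a subfamily whose logarithmic size is of order $dk\log d$ and whose squared Frobenius distances are of order $dk$.

Insert $a\sqrt{\log d/n}\,B$ and its transpose as off-diagonal blocks of the identity. For $a\le1/2$ the resulting matrices lie in $\mathcal S$. Their squared distances are of order $a^2dk\log d/n$, and their $n$-sample divergences are $O(a^2dk\log d)$. For small $a$, Fano's inequality gives the lower bound.

## 5 Conclusion

For a high-dimensional Gaussian mean, ellipsoids centered at the sample mean match the volume of every translation equivariant region to first order, after a bounded number of additional observations. This holds for every covariance matrix, including those that cannot be estimated. For predictive densities the comparison is exact, and the required number of additional observations is two. Under bounded eigenvalues, finding the smallest confidence region reduces to estimating the covariance matrix under Kullback–Leibler loss.

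The results concern Gaussian observations and establish existence, without providing an efficient algorithm. We have not optimized the number $K$ in Theorem 2.

## References

Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* 62, 547–554.

Berman, R. J. and Witt Nyström, D. (2014). Complex optimal transport and the pluripotential theory of Kähler–Ricci solitons. arXiv:1401.8264.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300, 463–520.

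Demailly, J.-P. (1993). A numerical criterion for very ample line bundles. *J. Differential Geom.* 37, 323–374.

Efron, B. (2006). Minimum volume confidence regions for a multivariate normal mean vector. *J. R. Stat. Soc. B* 68, 655–670.

Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.

Klaassen, S. (2021). A note on high-dimensional confidence regions. arXiv:2105.09028.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika* 83, 299–313.

Lahdili, A. (2019). Kähler metrics with constant weighted scalar curvature and weighted K-stability. *Proc. Lond. Math. Soc.* 119, 1065–1114.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2, 103–163.

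Murray, G. D. (1977). A note on the estimation of probability density functions. *Biometrika* 64, 150–152.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a multivariate normal mean. *Ann. Statist.* 25, 2228–2258.

Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* 12, 91–96.

Yau, S.-T. (1978). On the Ricci curvature of a compact Kähler manifold and the complex Monge–Ampère equation, I. *Comm. Pure Appl. Math.* 31, 339–411.
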